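# The Price of Hierarchy in Byzantine Gradient Coding: A Scaling Law for Tiered Networks with Overlapping Cells

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Byzantine-tolerant gradient codes for tiered networks decode at every server, so their redundancy multiplies from tier to tier. We determine how much of this cost is unavoidable when cells may overlap. Consider exact one-pass aggregation over $T$ tiers, where each cell has at most $f$ members, each node is heard by at most $h$ servers, and up to $\alpha f$ members of every cell are Byzantine. Let $K$ be the number of terms below 1 in the sequence $x_1=2\alpha$, $x_{i+1}=2\alpha+x_i^{h-1}$. For fixed $T,h$ and all but countably many $\alpha<1/2$, the best computational speedup over all topologies and all codes is $\Theta(f^{T-\tau})$, where $\tau=\max\{1,\lceil T/K\rceil\}$. This statement allows messages of any length. Limiting each message to the length of one gradient costs at most $\sqrt{2T}$ in the exponent, and nothing for two tiers. In particular, the product bound stated for TiBroco fails for general codes by a factor of order $f$. We also treat fixed cell size when only devices compute. With at least two Byzantine nodes allowed per cell, $h=2$ forces redundancy exponential in $T$. With $h=3$ and $\alpha$ below an absolute constant, redundancy can be independent of $T$.**

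## I. Introduction

Redundant computation lets a parameter server (PS) recover an exact gradient although some workers send arbitrary messages. With $b$ such Byzantine workers, each data partition must be processed $2b+1$ times [2].

Han, Sohn and Moon [1] brought this approach to wireless edge networks. There, devices reach the PS through edge servers (ESs), both tiers can be attacked, and a device in an overlap region is heard by several ESs. Their scheme, TiBroco, places each partition in $2b_{\rm ES}+1$ cells and on $2b_{\rm dev}+1$ devices in each of them. For $k$ partitions, cell sizes $f_i$ and no computing at the ESs, their Theorem 1 states that the load of a device is at least

$$\frac{k\,(2b_{\rm dev}+1)(2b_{\rm ES}+1)}{\sum_i f_i}.\tag{1}$$

This bound is discouraging at scale. If a fixed fraction of the ESs and of every cell may be Byzantine, then (1) is a fixed fraction of $k$. Enlarging the network then gives no speedup, however the cells overlap.

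The proof of (1), however, presumes that each ES recovers its own share of the gradient. A server could instead pass on what it hears and leave the correction to a higher tier. We ask how long correction can be postponed, and what the least load is for any number of tiers.

**Main contributions.** We give a Byzantine budget to every cell of every tier, and optimize over both the topology and the code.

1. We prove a lower bound on the load for every topology and every one-pass scheme, including nonlinear schemes with unlimited messages and computing at all tiers (Theorem 1). It is governed by a scalar recursion that divides the tiers into *segments*. Each segment costs a factor of order $f$ in redundancy.
2. We construct networks and codes that match this bound up to constants, for a fixed number of tiers and generic Byzantine fractions (Theorems 2 and 3). With two tiers and cells of size at most $f$, including the cell of the PS, the optimal speedup is $\Theta(f)$ if $2\alpha_{\rm dev}+(2\alpha_{\rm ES})^{h-1}<1$. It is $\Theta(1)$ if this quantity exceeds 1.
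3. For a common fraction $\alpha$ and $h\ge3$, arbitrarily many tiers fit in one segment exactly when
$$\alpha\le\alpha_c(h)=\frac{h-2}{2\,(h-1)^{(h-1)/(h-2)}}.\tag{2}$$
For example, $\alpha_c(3)=1/8$. As $f,T\to\infty$, messages of one gradient length attain the optimal speedup exponent per tier, for all but countably many $\alpha$ (Corollary 1).
4. For fixed cell size, device-only computing and a per-cell budget $b$ with $2\le b\le f/c_0$, where $c_0$ is an absolute constant, speedup linear in the number of devices is possible with $h=3$ and impossible with $h=2$ (Theorem 4).

**Related works.** Gradient coding was introduced for stragglers in [3] and adapted to Byzantine workers in [2]. CodedReduce [5] is optimal on regular trees with a fraction $\alpha$ of stragglers per parent. Its load is about $\alpha^Tk$, which does not improve with the cell size. Overlapping cells appear in [1], [6]. Later two-tier codes [7], [8] use disjoint clusters, and [8] gives the communication–computation trade-off for linear encoding with per-cluster adversary budgets. Interaction and computation at the PS can reduce replication [9], but we use neither.

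Per-cell budgets are a form of the locally bounded fault model [10], and Lemma 1 is the standard pair-cut argument for that model [11], [12]. Those works decide whether transmission is possible in a given graph. Network error correction [13], [14] asks for the capacity of a given graph. Our question is extremal: how few copies of a partition suffice in the best graph? The main step is therefore an attack that works in every graph.

We borrow several tools. Lemma 2 is a local lemma of the partial-resampling type [15], which we prove by an induction in the style of [16], [17]. The main construction uses vector splitting as in [4] and expander walks [18]. The construction in Theorem 4 adapts von Neumann's multiplexing [19] with expanders, as in [20].

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$, and set $x^0=1$. Adding a scalar to a vector adds it to every entry.

## II. Coded Distributed Learning over Many Tiers

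### A. Background: Exact Gradient Aggregation

The data consist of $k$ partitions with gradients $\mathbf g_1,\dots,\mathbf g_k\in\mathbb F^d$, and the PS needs $\sum_j\mathbf g_j$. As in [1], [2], the gradients are arbitrary vectors and arithmetic is exact. The lower bounds hold over every field. The constructions assume that $|\mathbb F|\ge f^T$, for instance $\mathbb F=\mathbb R$, and that $k$ and $d$ are multiples of suitable integers.

### B. Tiered Networks with Broadcasting Nodes

A *$(T,f,h)$-network* has tiers $V_0=\{\mathrm{PS}\},V_1,\dots,V_T$, numbered from the top. The nodes of $V_T$ are the devices. Each node of $V_t$, $t\ge1$, has between 1 and $h$ *listeners* in $V_{t-1}$. The *cell* of a node is the set of nodes it listens to, and has at most $f$ members. Hence $|V_t|\le f^t$. A *path* moves repeatedly from a node to one of its listeners, and may consist of a single node. The model of [1] has $T=h=2$.

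Fix $\boldsymbol\alpha\in(0,1/2)^T$. A set of nodes other than the PS is *admissible* if it contains at most $\alpha_tf$ members of each cell lying in $V_t$, for every $t$. This budget applies to every cell, whether or not its server is Byzantine.

A *scheme* assigns partitions to nodes other than the PS. A node that computes $\mathbf g_j$ is a *holder* of partition $j$. Each node broadcasts one message, an arbitrary function of its own gradients and the messages from its cell. The scheme is *resilient* if the PS outputs $\sum_j\mathbf g_j$ for all gradients, all admissible Byzantine sets and all Byzantine messages. A Byzantine node may send different messages to different listeners, although our lower bounds do not use this.

**Definition 1.** *The load $r_t$ is the largest number of partitions computed by a node of $V_t$. The load of the scheme is $r=\max_tr_t$, and its speedup is $k/r$.*

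**Example.** Place devices in a grid with 20 rows and 100 columns, with one ES for each row and one for each column. Let $b_{\rm dev}=b_{\rm ES}=20$. Each row computes its own $k/20$ partitions and encodes their sum with a $[100,20]$ Reed–Solomon code. Each device broadcasts one share of length $d/20$, and each column ES forwards its 20 shares, which total $d$ symbols.

At most 40 shares of each row arrive corrupted, so the PS recovers every row sum. The load is $0.05k$, whereas (1) exceeds $0.42k$.

In the example, the row cell limits the attack and the column link carries the data. In general one link per node is spent in the first role and $h-1$ remain. If a random fraction $x$ of a tier is cut off from the PS, then so is at least a fraction $x^{h-1}$ of the next tier, in expectation. Two competing Byzantine sets can remove a further $2\alpha$. This suggests the following definition.

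**Definition 2.** *Let $\mathbf a\in[0,1/2)^T$. An interval of tiers $[s,t]$ is passable for $\mathbf a$ if the numbers*

$$x_s=2a_s,\qquad x_i=2a_i+x_{i-1}^{\,h-1}\quad(s<i\le t)\tag{3}$$

*are all below 1. Starting from tier 1, repeatedly remove the longest passable interval. The resulting intervals are the segments of $\mathbf a$, and $\tau_t(\mathbf a)$ is the index of the segment containing $t$.*

We call $\boldsymbol\alpha$ *generic* if this procedure never produces a value exactly equal to 1. By continuity, $\boldsymbol\alpha$ and $\boldsymbol\alpha\pm\delta$ then have the same segments for all small $\delta>0$.

## III. Theoretical Guarantee and Code Construction

### A. Fundamental Lower Bound

**Theorem 1.** *Let $0<\delta\le\min_t\alpha_t$, $C=192h^3/\delta^2$ and $\tau_t=\tau_t(\boldsymbol\alpha-\delta)$. In any resilient scheme on any $(T,f,h)$-network, the numbers $n_{j,t}$ of holders of partition $j$ in $V_t$ satisfy*

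$$\sum_{t=1}^Tn_{j,t}\,f^{-\tau_t}>C^{-T}\quad\text{for every }j.\tag{4}$$

*Consequently,*

$$\sum_{t=1}^Tr_t\,f^{\,t-\tau_t}\ge k\,C^{-T}.\tag{5}$$

The proof uses three lemmas. The first reduces the problem to finding a cut.

**Lemma 1.** *If $B_0,B_1$ are admissible and every path from a holder of partition $j$ to $V_1$ meets $B_0\cup B_1$, then the scheme is not resilient.*

*Proof:* We may take $B_0,B_1$ disjoint. Consider executions 0 and 1 whose inputs differ only in $\mathbf g_j$, with $B_c$ Byzantine in execution $c$. Define the messages tier by tier, starting from $V_T$. In execution $c$, each node of $B_c$ sends the message that it sends honestly in execution $1-c$.

A node whose two messages differ is outside $B_0\cup B_1$. It must also hold partition $j$ or hear a node whose two messages differ. Such a node in $V_1$ would therefore give a path from a holder that avoids $B_0\cup B_1$. So the PS has the same view in both executions, although the sums differ. ■

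We will choose the cut at random. The next lemma keeps all cells within budget at once, however many there are.

**Lemma 2.** *Let $0<\eta\le1$. Consider a finite indexed family of events, each determined by some of a collection of independent variables. Suppose that each event shares a variable with at most $\eta^2f/6$ others. Let the family be partitioned into classes, where the probabilities in class $I$ sum to $\mu_I\le f$. Then with positive probability, fewer than $\mu_I+\eta f$ events occur in every class $I$.*

*Proof:* Put $\nu_I=\mu_I+\eta f$. For a subfamily $J$, define

$$F_J=\prod_I\Big(1-\frac1{\nu_I}\sum_{E\in J\cap I}\mathbf 1_E\Big)_+,\qquad Z(J)=\mathbb E F_J.$$

We show by induction on $|J|$ that

$$Z(J\setminus\{E\})\le\Big(1+\frac2{\eta f}\Big)Z(J)\quad\text{for all }E\in J.\tag{6}$$

Since $Z(\emptyset)=1$, this makes $Z$ positive on the whole family, which proves the lemma.

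Let $I$ be the class of $E$, and let $J'=J\setminus I$. For $E'\in I$, obtain $J''$ from $J'$ by deleting the events that share a variable with $E'$. Then $F_{J'}\le F_{J''}$, and $F_{J''}$ is independent of $E'$. Applying the induction hypothesis to each deletion gives

$$\mathbb E[\mathbf 1_{E'}F_{J'}]\le\Pr(E')\,Z(J'')\le\Pr(E')\,e^{\eta/3}Z(J')\le(1+\eta/2)\Pr(E')\,Z(J').$$

Summing over $E'\in J\cap I$ and using $\mu_I\le f$, we obtain

$$Z(J)\ge\Big(1-\frac{(1+\eta/2)\mu_I}{\nu_I}\Big)Z(J')\ge\frac{\eta f}{2\nu_I}Z(J').$$

Also $F_{J\setminus\{E\}}-F_J\le F_{J'}/\nu_I$ pointwise. These two inequalities give (6). ■

The third lemma is the core of the argument. Across an interval that is just too long to be passable, the adversary can shrink the set of informed nodes by a factor of order $f$.

**Lemma 3.** *Let $\delta$ and $C$ be as in Theorem 1, and put $\mathbf a=\boldsymbol\alpha-\delta$. Let $s<t$, and suppose that $[s,t-1]$ is passable for $\mathbf a$ but $[s,t]$ is not. Let $S\subseteq V_t$ and $H\subseteq V_s\cup\dots\cup V_{t-1}$. Then there are sets $S'\subseteq V_s$ and $B_0,B_1\subseteq\Lambda\subseteq V_s\cup\dots\cup V_t$ such that:*

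*(i) $|S'|\le C^{t-s}(|S|/f+|H|)$;*

*(ii) $\Lambda\cap V_t\subseteq S$ and $\Lambda\cap S'=\emptyset$;*

*(iii) every path from $S\cup H$ to $V_s$ meets $B_0\cup B_1$ or ends in $S'$;*

*(iv) $|B_c\cap Q|\le a_i|\Lambda\cap Q|+\delta f/2$ for $c\in\{0,1\}$ and every cell $Q\subseteq V_i$, $s\le i\le t$.*

*Proof:* Put $m=t-s+1$, $\eta=\delta/2$ and $\theta=\eta^2/(12m^2h^m)$. For a node $v$ in tiers $s,\dots,t$, let $w(v)$ be the number of paths from $S$ to $v$. Call $v$ *heavy* if $w(v)>\theta f$ or $v$ is reachable from $H$. Call it *light* if it is not heavy and $w(v)\ge1$.

Let $\Lambda$ be the set of light nodes and $S'$ the set of heavy nodes in $V_s$. Then (ii) holds. Each node starts at most $h^{m-1}$ paths to $V_s$, so

$$|S'|\le h^{m-1}\Big(\frac{|S|}{\theta f}+|H|\Big).$$

Since $h^{m-1}/\theta=48m^2h^{2m-1}/\delta^2\le C^{m-1}$ for $m\ge2$, this gives (i).

Within these tiers, every listener of a heavy node is heavy. For (iii) it therefore suffices to cut the paths from $S$ to $V_s$ that consist of light nodes.

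Call a light node outside $V_s$ *sparse* if all its listeners are light. Every cell containing a sparse node has a light server, and so contains at most $\theta f\le\eta f$ light nodes. For such cells (iv) holds for any $B_0,B_1\subseteq\Lambda$. A light node outside $V_s$ that is not sparse has at most $h-1$ light listeners.

*The random cut.* Give each light node $v$ a coin $\xi_v\in\{0,1\}$ and a uniform color $\chi_v\in\{0,1\}$, all independent. Proceeding from tier $s$ to tier $t$, call $v$ *shielded* if $v\notin V_s$ and all its light listeners are blocked. Call $v$ *blocked* if it is shielded or $\xi_v=1$.

Let $q_v$ be the probability that $v$ is shielded, which depends only on coins in earlier tiers. For $v\in V_i$, choose

$$\Pr(\xi_v=1)=\begin{cases}1,&v\text{ is sparse or }q_v+2a_i\ge1,\\ 2a_i/(1-q_v),&\text{otherwise.}\end{cases}$$

Let $B_c$ consist of the unshielded light nodes with $\xi_v=1$ and $\chi_v=c$. If $v\in V_i$ is not sparse, then $\Pr(v\in B_c)\le a_i$.

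We claim that each light $v\in V_i$ is blocked with probability at least $\min\{1,x_i\}$, with $x_i$ as in (3). This is immediate for $i=s$ and for sparse nodes. Otherwise $v$ has at most $h-1$ light listeners. By induction, each is blocked with probability at least $x_{i-1}$, and $x_{i-1}<1$.

Being blocked is an increasing function of the coins. Increasing events of independent bits are positively correlated, by Harris's inequality [21]. Hence $q_v\ge x_{i-1}^{h-1}$. The node $v$ is blocked with probability $\min\{1,q_v+2a_i\}$, which proves the claim.

Since $x_t\ge1$, all light nodes of $V_t$ are blocked almost surely. Along a light path, a blocked node outside $B_0\cup B_1$ is shielded, so the next node is blocked too. No node of $V_s$ is shielded. Thus (iii) holds almost surely.

*The budgets.* For each color $c$ and each cell $Q\subseteq V_i$ without a sparse node, form a class from the events $\{v\in B_c\}$, $v\in\Lambda\cap Q$. Its probabilities sum to at most $a_i|\Lambda\cap Q|\le f$.

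An event for $v$ depends only on the pairs $(\xi_u,\chi_u)$ at light nodes $u$ reachable from $v$. There are at most $mh^{m-1}$ such nodes. Each of them is reachable from at most $w(u)\le\theta f$ light nodes per tier, and each light node indexes at most $2h$ events. So an event shares a variable with at most

$$mh^{m-1}\cdot m\theta f\cdot2h=\eta^2f/6$$

others. By Lemma 2, (iv) holds with positive probability. ■

*Proof of Theorem 1:* Fix $j$ and suppose that (4) fails. Let $1=s_1<\dots<s_p$ be the first tiers of the segments of $\mathbf a=\boldsymbol\alpha-\delta$. Let $H_\ell$ be the set of holders of $j$ in segment $\ell$.

Let $S_p$ be the set of nodes of $V_{s_p}$ reachable from $H_p$, so that $|S_p|\le C^{T-s_p}|H_p|$. For $\ell=p-1,\dots,1$, apply Lemma 3 on $[s_\ell,s_{\ell+1}]$ with $S=S_{\ell+1}$ and $H=H_\ell$, and put $S_\ell=S'$. By (i),

$$|S_\ell|f^{-\ell}\le C^{s_{\ell+1}-s_\ell}\big(|S_{\ell+1}|f^{-\ell-1}+|H_\ell|f^{-\ell}\big).$$

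Iterating gives

$$|S_1|/f\le C^{T-1}\sum_\ell|H_\ell|f^{-\ell}\le1/C\le\delta/2.$$

Let $B_c$ be the union of the sets of color $c$ from all applications, and add $S_1$ to $B_0$. By (iii), $B_0\cup B_1$ meets every path from a holder to $V_1$.

To check admissibility, take a cell $Q\subseteq V_i$. If $i=s_\ell$ with $1<\ell<p$, two applications involve $Q$. By (ii), their sets $\Lambda$ are disjoint in this tier, because one lies inside $S_\ell$ and the other outside. Adding the two bounds (iv) gives

$$|B_c\cap Q|\le a_i|Q|+\delta f\le\alpha_if.$$

Every other tier is involved in at most one application. The same bound holds there, including in tier 1, where $S_1$ adds at most $\delta f/2$ nodes.

Lemma 1 now contradicts resilience, proving (4). Summing (4) over $j$ and using $\sum_jn_{j,t}\le r_tf^t$ gives (5). ■

### B. Coding Scheme Achieving the Bound

**Theorem 2.** *For every $h$ and $\delta>0$ there is a constant $C'$ with the following property. Suppose that $\alpha_t+\delta<1/2$ for all $t$, and that $[T]$ is divided into consecutive intervals of lengths $m_1,\dots,m_p$, each passable for $\boldsymbol\alpha+\delta$. For every $f\ge C'$, some $(T,f,h)$-network has a resilient scheme in which only devices compute and*

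$$r\le k\,(C'/f)^{T-p}.\tag{7}$$

*Every message has at most $d\,f^{e}$ symbols, where $e=\max_\ell(m_\ell-\ell-1)_+$. In particular, $d$ symbols suffice if $m_\ell\le\ell+1$ for every $\ell$.*

We use the following standard fact [22, Ch. 21]. For each $\lambda>0$ there is a degree $\Delta$ such that, on any number of vertices, there is a $\Delta$-regular undirected multigraph whose normalized adjacency matrix $M$ has norm at most $\lambda$ on the vectors orthogonal to the constants. We call it a *$\lambda$-expander*. By adding loops and taking powers, we may take $\Delta\ge2$ to be a power of two.

*Proof:* Put $\kappa=\lfloor\delta f/4\rfloor$ and $f'=f-\kappa\ge f/2$. The scheme decodes once per interval.

**Step 1. Design of the overlap pattern.** Let $U_1=[f']$. If $h=1$, every passable interval is a single tier, so only $U_1$ is needed and we set $A=1$.

If $h\ge2$, put $\lambda=\delta2^{-h}$ and $A=\Delta^{h-2}$. Given $U_i$, place a $\lambda$-expander on it, and let $U_{i+1}$ be the set of its walks with $h-1$ vertices. Then $|U_{i+1}|=A|U_i|$, and each vertex lies on at most $hA$ walks.

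Let $X\subseteq U_i$ have density $z$, and let $\Pi$ be the coordinate projection onto $X$. Since $\|\Pi M\Pi\|\le z+\lambda$, the fraction of walks contained in $X$ is

$$\frac{\mathbf 1_X^{\mathsf T}(\Pi M\Pi)^{h-2}\mathbf 1_X}{|U_i|}\le z(z+\lambda)^{h-2}\le z^{h-1}+\frac\delta2.\tag{8}$$

Put $\gamma=\lfloor\kappa/(hA)\rfloor$. Choose $C'$ so that $\gamma\ge f/C'$ whenever $f\ge C'$.

**Step 2. Design of the network.** Begin with the complete $f'$-ary tree of depth $T$, in which each node is heard by its parent. The PS is the *decoder* for the first interval.

Consider a decoder $u$ for an interval of length $m$, and identify its children with a copy of $U_1$. For $i<m$ and each copy $U$ of $U_i$, choose $\gamma$ disjoint copies of $U_{i+1}$ among the children of the nodes of $U$. Make each copy a union of complete sibling sets. This is possible because $f'$ divides $|U_{i+1}|$ and $\gamma A\le f'$.

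Each node of such a copy represents a walk in $U$. Make the nodes on that walk additional listeners of it, and call these connections *walk links*. Finally, let the nodes in the $\gamma^{m-1}$ copies of $U_m$ be the decoders for the next interval, if there is one.

Each node has at most $h$ listeners, and each cell has at most $f'+\gamma hA\le f$ members. Every sibling set lies in a cell. Hence the union of two admissible sets occupies at most a fraction

$$2\alpha_tf/f'\le2\alpha_t+\delta/2\tag{9}$$

of any copy in tier $t$.

**Step 3. Design of the encoders.** A *task* $(J,\phi)$ asks a node for $\phi(\sum_{j\in J}\mathbf g_j)$, where $J\subseteq[k]$ and $\phi$ is linear. The PS has task $([k],\mathrm{id})$.

Suppose the decoder $u$ has task $(J,\phi)$. Split $J$ evenly into sets $J_U$, one for each of its copies $U$ of $U_m$, and put $y_U=\phi(\sum_{j\in J_U}\mathbf g_j)$. Assign distinct field elements to the nodes $v\in U$.

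For a vector $y$, cut $y$ into $\kappa$ equal blocks and use them as the coefficients of a polynomial of degree below $\kappa$. Let $\rho_v(y)$ be its value at the element assigned to $v$. Any $\kappa$ of these shares determine $y$.

Give $v\in U$ the task $(J_U,\rho_v\circ\phi)$, and let it broadcast the result. A device performs its task directly, and a decoder uses Step 4. A node in a copy of $U_i$, $i<m$, concatenates the at most $\kappa$ messages on its incoming walk links, replacing malformed ones by zero. All other nodes are silent.

A device computes at most $k/\gamma^{T-p}$ partitions, which gives (7). In the $\ell$-th interval, shares have $d/\kappa^\ell$ symbols, so messages have at most $d\kappa^{m_\ell-1-\ell}$ symbols. This gives the bound on message length.

**Step 4. Design of the decoders.** Let $B$ be the Byzantine set. We show, from the last interval to the first, that every honest decoder can perform its task.

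Let $u$ be an honest decoder for the interval $[s,t]$ of length $m$, and let $U$ be one of its copies of $U_m$. A *route* is a path along walk links that ends at a child of $u$. For each route starting at $v\in U$, the decoder receives a claimed share. By induction, this equals $\rho_v(y_U)$ if the route avoids $B$.

The decoder searches for a vector $y$ and an admissible set $B'$ such that every route from any $v\in U$ that avoids $B'$ delivered $\rho_v(y)$. The pair $(y_U,B)$ qualifies. We show that every qualifying pair has $y=y_U$.

The routes from $U$ pass through one copy in each tier $i\in[s,t]$. Let $z_i$ be the fraction of nodes in that copy that start no route avoiding $B\cup B'$. For $i>s$, such a node is in $B\cup B'$ or represents a walk made of such nodes. By (8) and (9),

$$z_s\le2\alpha_s+\delta,\qquad z_i\le2\alpha_i+\delta+z_{i-1}^{h-1}.$$

Let $x_i$ be the sequence (3) for $\boldsymbol\alpha+\delta$. Induction gives $z_i\le x_i-\delta<1-\delta$.

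Thus at least $\delta f'\ge\kappa$ nodes $v\in U$ start a route avoiding both sets. For each of them $\rho_v(y)=\rho_v(y_U)$, so $y=y_U$. Adding the vectors $y_U$ completes the task of $u$. ■

For $h\le2$, each share has a single route, and Step 4 can be done by ordinary Reed–Solomon decoding. For $h\ge3$ the decoder is an exhaustive search, and we make no claim about its running time.

### C. Optimal Load Allocation

Suppose that a node of $V_t$ processes $P_t>0$ partitions per second. The *computing time* of a scheme is $\max_tr_t/P_t$.

**Theorem 3.** *Fix $T$, $h$ and a generic $\boldsymbol\alpha$, and let $\tau_t=\tau_t(\boldsymbol\alpha)$. For large $f$, the least computing time over all $(T,f,h)$-networks and all resilient schemes, with no limit on message length, is*

$$\Theta\Big(\frac{k}{\max_tP_t\,f^{\,t-\tau_t}}\Big).\tag{10}$$

*The constants do not depend on $f,k,d$ or the $P_t$. In particular, the optimal speedup is $\Theta(f^{T-\tau_T})$. For $T=2$, both statements also hold with messages limited to $d$ symbols.*

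*Proof:* Choose $\delta$ small enough that $\boldsymbol\alpha\pm\delta$ lie in $(0,1/2)^T$ and have the same segments as $\boldsymbol\alpha$. A scheme with computing time $\omega$ has $r_t\le\omega P_t$, so (5) gives

$$\omega\sum_tP_tf^{t-\tau_t}\ge kC^{-T}.$$

For the upper bound, take a maximizing $t$. Apply Theorem 2 to the first $t$ tiers, divided into their $\tau_t$ segments, and leave the lower tiers silent.

The speedup statement is the case $P_t=1$, since $t-\tau_t$ is nondecreasing. If $T=2$, every segment has length at most 2, so Theorem 2 uses at most $d$ symbols per message. ■

In particular, let $T=h=2$ and $\alpha_1+\alpha_2<1/2$. With at most $f$ ESs, cells of size at most $f$ and budgets $\lfloor\alpha_tf\rfloor$, expression (1) is at least $\alpha_1\alpha_2k$. The true optimum is $\Theta(k/f)$. If instead $\alpha_1+\alpha_2>1/2$, every topology and every code need load $\Theta(k)$, so the order predicted by (1) is correct.

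## IV. Scaling to Deep Networks

We now use the same budget at every tier and let the depth grow.

**Large cells.** Let $K=K(\alpha,h)\in\{1,2,\dots,\infty\}$ be the number of terms below 1 in the nondecreasing sequence $x_1=2\alpha$, $x_{i+1}=2\alpha+x_i^{h-1}$. Then $K=1$ for $h=1$, and $K=\lceil1/(2\alpha)\rceil-1$ for $h=2$.

For $h\ge3$, the sequence stays below 1 exactly when its defining map has a fixed point in $(0,1)$. This means $2\alpha\le\max_{0\le x\le1}(x-x^{h-1})$, which is condition (2).

Since $K$ is monotone in $\alpha$, it is locally constant outside a countable set.

**Corollary 1.** *Fix $h$ and a value $\alpha\in(0,1/2)$ at which $K$ is locally constant. There is a constant $C_0$ such that, for all $T$ and all $f\ge C_0$, the optimal speedup is within a factor $C_0^T$ of $f^{T-\tau}$, where $\tau=\max\{1,\lceil T/K\rceil\}$. With messages of at most $d$ symbols, it is at least*

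$$C_0^{-T}f^{\,T-T/K-\sqrt{2T}}.$$

*Hence, with or without this limit on messages, the optimal speedup is $N^{1-1/K+o(1)}$ as $f,T\to\infty$, where $N=f^T$ is the largest possible number of devices.*

*Proof:* Choose $\delta$ with $K(\alpha\pm\delta,h)=K$. This choice does not depend on $T$, and both $\alpha+\delta$ and $\alpha-\delta$ give $\tau$ segments. Theorems 1 and 2 prove the first statement.

For the second, use intervals of lengths $\min\{K,\ell+1\}$, $\ell=1,2,\dots$, truncating the last one. Among the intervals before the last, at most $T/K$ have length $K$. If $u$ of them are shorter, then $u(u+3)/2\le T$, and so $u+1\le\sqrt{2T}$. Thus $p\le T/K+\sqrt{2T}$, and Theorem 2 applies with $e=0$. ■

Table I shows how quickly additional listeners raise the exponent.

TABLE I. THE SPEEDUP EXPONENT $1-1/K$.

| $\alpha$ | $h=1$ | $h=2$ | $h=3$ | $h=4$ |
|---|---|---|---|---|
| 0.12 | 0 | 3/4 | 1 | 1 |
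| 0.15 | 0 | 2/3 | 8/9 | 1 |
| 0.22 | 0 | 1/2 | 2/3 | 6/7 |
| 0.30 | 0 | 0 | 1/2 | 1/2 |

**Cells of fixed size.** When $f$ is fixed, the factor $C_0^T$ matters. The next theorem identifies the number of listeners needed for redundancy that does not grow with depth.

**Theorem 4.** *Suppose that only devices compute, and that every cell may contain $b$ Byzantine nodes.*

*(a) If $h\le2$ and $2\le b\le f$, a resilient scheme gives each partition more than $2b\,e^{(T-1)b/(4f)}$ holders. With $n$ devices, its speedup is at most $n^{1-b/(4f\ln f)}$.*

*(b) There is an absolute constant $c_0$ such that the following holds whenever $b\ge1$, $f\ge c_0b$ and $G$ is a power of two. Some network with $h=3$, $O(bG)$ nodes and $O(1+\log G)$ tiers has a resilient scheme with speedup $G$ and at most $c_0b$ holders per partition. Its messages have at most $d$ symbols, and its servers only forward, add and take majorities.*

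*Proof:* (a) Let $S\subseteq V_t$ with $t\ge2$. Choose an inclusion-maximal admissible $X_0\subseteq S$, and then an inclusion-maximal admissible $X_1\subseteq S\setminus X_0$. Let $X=X_0\cup X_1$, and let $X_c$ be the smaller of the two sets.

By maximality, each node of $S\setminus X$ lies in a cell with $b$ members of $X_c$. There are at most $2|X_c|/b\le|X|/b$ such cells. Therefore $|S|\le(1+f/b)|X|\le2f|X|/b$.

Each node of $S\setminus X$ has at most one listener besides the servers of these cells. The number of listeners of $S\setminus X$ is thus at most

$$\frac{|X|}b+|S|-|X|\le|S|-\frac{|X|}2\le e^{-b/(4f)}|S|.$$

Start from the holders of a partition and repeat this step up to tier 1. If at most $2b$ nodes remain there, divide them into two sets of size at most $b$. The sets chosen in all tiers then form a cut as in Lemma 1. This proves the bound on holders. The bound on speedup follows because $nr$ is at least the total number of assignments and $n\le f^T$.

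(b) Let $\Delta=2^\sigma$ be the degree of a family of $1/12$-expanders, and put $q=16\sigma b$. Place a *committee* of $q$ nodes at each vertex of a complete binary tree with $G$ leaves. The root committee lies in tier 1, and every other committee lies $\sigma$ tiers below its parent. Identify each committee with the vertex set of one expander on $q$ vertices.

Each member of a child committee sends its message through its own binary forwarding tree of depth $\sigma$. The $\Delta$ endpoints of this tree are its expander neighbors in the parent committee, counted with multiplicity. This uses at most two listeners per node.

A *layer* is a committee, or the set of forwarding nodes of one committee in one tier. Give each layer a silent *host* in the tier above that listens to the whole layer. The host of the root committee is the PS. Every other host is heard by the host of the next layer toward the root.

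Each node now has at most three listeners. Each cell has at most $2^\sigma q=c_0b$ members, where $c_0=16\sigma2^\sigma$. Each layer lies in a cell, and so contains at most $b$ Byzantine nodes.

Every member of a leaf committee computes the sum of that committee's $k/G$ gradients. Every member of a higher committee takes a majority of the $\Delta$ values from each child committee and adds the two results. Call a member *bad* if it is Byzantine or sends an incorrect subtree sum.

We claim that each committee has at most $q/8$ bad members. This holds at the leaves. In a child committee satisfying the claim, let $X$ be the set of members that are bad or have a Byzantine forwarding node. Its density $z$ is at most $1/8+\sigma b/q\le1/4$. Expansion gives

$$\|M\mathbf 1_X-z\mathbf 1\|^2\le|X|/144\le q/576.$$

A vertex with at least half its neighbors in $X$ contributes at least $1/16$ to the left side, so there are at most $q/36$ such vertices. The parent committee therefore has at most $2q/36+b\le q/8$ bad members. A majority vote over the root committee gives the PS the exact sum. ■

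## V. Conclusion

With Byzantine nodes in every cell, a tiered network must pay a factor of the order of the cell size once per segment, and the recursion $x\mapsto2\alpha+x^{h-1}$ determines the segments. Away from boundary values of $\alpha$, no topology and no nonlinear one-pass code can pay less. A regular tree with additional overlap links pays no more.

The constructions choose their topology, and their constants are not optimized. We have not determined the optimum on a prescribed geometric layout, or given an efficient decoder for Theorem 2 when $h\ge3$. The exact exponent for fixed $T\ge3$ with messages of $d$ symbols also remains open in general. For a common fraction $\alpha$, Corollary 1 determines it to within $\sqrt{2T}$.
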